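\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cs}{C_{\rm sum}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Tighter Sum-Rate Outer Bounds for Gaussian Interference Channels with Three or More Pairs: Time Division Is Optimal on an Open Set of Real Cross Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper sharpens Tuninetti's sum-rate outer bound for the three-user
interference channel in the Gaussian case. A first bound holds for every
complex $3\times3$ channel matrix. It contains her Kramer-type bound and can be
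strictly smaller. A second bound, which is the main result, gives the exact
sum-capacity. For any number $K\ge3$ of users and any signal-to-noise ratios,
time division is sum-rate optimal if the normalized cross gains are real,
slightly below one, and sufficiently close to each other. These cross gains
include an open set, on which the Kramer-type bound is strictly loose.
\end{abstract}

\section{Introduction}
When several source-destination pairs share a medium, the simplest way to deal
with interference is to let them take turns. With three or more pairs this can
be very wasteful, because structured codes can make several interferers
occupy little more room than one. The same possibility makes converses hard,
since an outer bound must cover every way in which the codebooks could align.
This work develops outer bounds that limit the gain from alignment, and it
identifies a set of channels on which no code does better than taking turns.
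We first describe the model and then review what is known.

\subsection{Problem Definition}
The Gaussian interference channel with $K$ pairs ($K$-IFC) has outputs
\[
Y_k=\sum_{j=1}^K h_{kj}X_j+Z_k,\qquad k=1,\dots,K,
\]
where $Z_k\sim\mathcal{CN}(0,1)$ is memoryless and each input has average power
at most one. The gains are constant and known to all terminals. Source $k$ has
an independent message of rate $R_k$ for destination $k$. The sum-capacity $\Cs$
is the supremum of the sum-rates achievable with vanishing error probability.
We take $h_{jj}>0$ and write
\[
P_j=h_{jj}^2,\qquad p=\sum_jP_j,\qquad g_{kj}=h_{kj}/h_{jj}.
\]
The channel is \emph{fully symmetric} if $P_j=P$ for all $j$ and $g_{kj}=g$ for
all $j\ne k$. If user $j$ transmits alone for a fraction $P_j/p$ of the time,
with its power raised accordingly, we obtain
\begin{equation}\label{eq:td}
\Cs\ge\log(1+p).
\end{equation}
Logarithms are natural, except in the numerical example.

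\subsection{Past Work}
For two users, the classical outer bounds are those of Kramer~\cite{kramer} and
of Etkin, Tse and Wang~\cite{etw}. Treating interference as noise is sum-rate
optimal when the cross gains are small enough~\cite{skc,av,mk}; see~\cite{noisy26}
for a recent study of that regime. For intermediate gains, Han--Kobayashi coding
with Gaussian inputs was recently shown not to be always optimal~\cite{hk26}.

Tuninetti~\cite{tun} extended the bounds of~\cite{kramer,etw} to three users,
and to $K$ users in~\cite{tunK}. In Gaussian noise her Kramer-type
bound~\cite[Th.~1 and Th.~3]{tun} is
\begin{align}
&\Cs\le I(X_1;Y_1)+\min_{|\rho|\le1}\Big\{I(X_2;Y_1,Y_2|X_1)\label{eq:tun}\\
&+\max\{I(X_3;Y_1,Y_2|X_1,X_2),I(X_3;Y_3|X_1,X_2)\}\Big\},\nonumber
\end{align}
where the inputs are independent $\mathcal{CN}(0,1)$ and
$\rho=\E[Z_1Z_2^*]$. Nam~\cite{nam} obtained further genie-aided bounds, which
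are tighter in some ranges of the gains.

For $K\ge3$, the regimes with known sum-capacity include:
a)~noisy interference~\cite{av}, with a recent counterpart for discrete channels
in~\cite{qu};
b)~very strong and mixed strong--very strong interference~\cite{sri,cs};
c)~rank-one channel matrices~\cite{jv,tunK}; and
d)~classes in which each destination decodes some interferers and treats the
others as noise~\cite{tunK,fk,cmb}.
If all $g_{kj}=1$, the outputs are statistically equivalent and \eqref{eq:td} is
tight. At high power this is an exceptional case: the fully symmetric 3-IFC
has $3/2$ degrees of freedom for every irrational $g$~\cite{mgk}, whereas time
division has one. The degrees of freedom are discontinuous at rational
gains~\cite{eo}, and a constant-gap approximation of the symmetric sum-capacity
holds outside an outage set of gains~\cite{oen}. We know of no earlier result
that gives equality in \eqref{eq:td} on an open set of cross gains for $K\ge3$.

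\subsection{Contributions and Paper Organization}
1)~In Section~\ref{sec:gen} we prove an outer bound for \emph{every Gaussian
3-IFC} that has \eqref{eq:tun} as a special case.
2)~In Section~\ref{sec:near} we prove that \emph{$\Cs=\log(1+p)$ when the cross
gains are real, nearly equal and slightly below one}, for any $K\ge3$. The
admissible range depends on $K$ and $p$. That section also compares both results
with known bounds. Section~\ref{sec:conc} lists open questions, and the Appendix
proves four lemmas.

\section{Outer Bound for the General Gaussian 3-IFC}\label{sec:gen}

Both results use the following known facts. Let $X$ be a centered, finitely
supported real random vector, let $Z$ be an independent standard Gaussian
vector, and let $M\succeq0$. Put
\[
F(M)=I(X;M^{1/2}X+Z).
\]
If $\Xi$ is the conditional covariance of $X$ given this observation, the first
two derivatives of $F$ in a symmetric direction $N$ are~\cite{pp,lam,rpd}
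\begin{equation}\label{eq:der}
\tfrac12\E\tr(N\Xi)\qquad\text{and}\qquad-\tfrac12\E\tr(N\Xi N\Xi).
\end{equation}
Thus $F$ is nondecreasing and concave. The Gaussian counterpart of $F$ is
$G(M)=\frac12\log\det(\Id+M\Cov X)$. Its gradient is half the error covariance
of the best linear estimator, and this covariance lies between $\E\Xi$ and
$\Cov X$. Hence, for $N\succeq0$,
\begin{align}
F(M+N)-F(M)&\le G(M+N)-G(M)\nonumber\\
&\le\tfrac12\E[X^TNX].\label{eq:inc}
\end{align}
An observation $V+Z$ with $V=BX$ is equivalent to the one with $M=B^TB$, and is
a degraded version of the one with any larger $M$. We write $F[V]=F(B^TB)$ and
$G[V]=G(B^TB)$.

For Hermitian $A,B\succeq0$ let
\[
\delta(A,B)=\sum_i\log^+\mu_i,
\]
where the $\mu_i$ are the eigenvalues of $(\Id+B)^{-1}(\Id+A)$. This expression
is familiar from the Gaussian wiretap channel~\cite{blps}. Let
$r_k=(h_{k2},h_{k3})$, and index $2\times2$ matrices by $\{2,3\}$.

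\begin{theorem}\label{th:gen}
For every Gaussian 3-IFC, every $\lambda\in[0,1]$, and all Hermitian
$M_2\succeq r_2^Hr_2$ and $M_3\succeq r_3^Hr_3$,
\begin{align}
\Cs\le{}&\log(1+|h_{11}|^2+|h_{12}|^2+|h_{13}|^2)\nonumber\\
&+\delta\big(\lambda M_2+(1-\lambda)M_3,\;r_1^Hr_1\big)\nonumber\\
&+\lambda\log^+\frac{1+P_3}{1+[M_2]_{33}}\nonumber\\
&+(1-\lambda)\log^+\frac{1+P_2}{1+[M_3]_{22}}.\label{eq:gen}
\end{align}
The same holds after any relabeling of the users.
\end{theorem}
\begin{IEEEproof}
Take a code of length $n$ and center its codewords. Let $nf(M)$ be the mutual
information between $(X_2^n,X_3^n)$ and the vectors
$M^{1/2}(X_{2,i},X_{3,i})^T$, $i\le n$, observed in $\mathcal{CN}(0,\Id)$ noise.
By \eqref{eq:der}, $f$ is nondecreasing and concave.

The time-averaged input covariance is at most $\Id$. So the estimator that
multiplies each observed letter by $(\Id+M)^{-1}M^{1/2}$ has time-averaged error
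covariance at most $(\Id+M)^{-1}$. Integrating \eqref{eq:der} gives, for
$M\succeq B$,
\[
f(M)-f(B)\le\log\det(\Id+M)-\log\det(\Id+B).
\]
Given $A,B\succeq0$, write $\Id+B=U^HU$ and
$\Id+A=U^H\mathrm{diag}(\mu_i)U$, and choose
$\Id+M=U^H\mathrm{diag}(\max\{\mu_i,1\})U$. Then $M\succeq A$ and $M\succeq B$, so
\begin{equation}\label{eq:delta}
f(A)-f(B)\le\delta(A,B).
\end{equation}

Put $f_3(s)=f(\mathrm{diag}(0,s))$. Give $X_1^n$ and the observation with matrix
$M_2$ to destination 2, and give $X_1^n,X_2^n$ to destination 3. Up to vanishing
terms, Fano's inequality yields
\begin{align*}
R_1&\le\log\Big(1+\sum_j|h_{1j}|^2\Big)-f(r_1^Hr_1),\\
R_2&\le f(M_2)-f_3([M_2]_{33}),\qquad R_3\le f_3(P_3).
\end{align*}
By \eqref{eq:delta},
\[
R_2+R_3\le f(M_2)+\log^+\frac{1+P_3}{1+[M_2]_{33}}.
\]
Average this bound and the one with users 2 and 3 exchanged, using weights
$\lambda$ and $1-\lambda$. By concavity,
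$\lambda f(M_2)+(1-\lambda)f(M_3)\le f(\lambda M_2+(1-\lambda)M_3)$.
Add the bound on $R_1$ and apply \eqref{eq:delta} again.
\end{IEEEproof}

\medskip
Two special cases are of interest.
\begin{enumerate}
\item Let $\lambda=1$ and let $M_2$ be the matrix of the observation
$(Y_1,Y_2)$ given $X_1$, with noise correlation $\rho$. The first two terms of
\eqref{eq:gen} then add up to $I(X_1;Y_1)+I(X_2,X_3;Y_1,Y_2|X_1)$, and
\eqref{eq:gen} becomes \eqref{eq:tun}. So Th.~\ref{th:gen} is never looser than
\eqref{eq:tun}.
\item For the fully symmetric channel put $a=|g|^2P$ and $d=|1-g|^2P/2$. With
$\lambda=1/2$ and $M_k=r_k^Hr_k$, both arguments of $\delta$ have eigenvectors
$(1,\pm1)^T$, and
\begin{align}
&\Cs\le\log(1+P+2a)+\log(1+d)\label{eq:sym}\\
&\quad+\log^+\frac{1+|1+g|^2P/2}{1+2a}+\log^+\frac{1+P}{1+a}.\nonumber
\end{align}
\end{enumerate}

\section{Channels with Nearly Equivalent Outputs}\label{sec:near}

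We state the main result, give the four estimates behind it, prove it, and
compare it with known bounds.

\subsection{The Sum-Capacity}

\begin{theorem}\label{th:main}
For every $K\ge3$ and $p>0$ there is $\eps_0=\eps_0(K,p)>0$ with the following
property. Suppose that $P_1+\dots+P_K=p$, that the $g_{kj}$ are real, and that
for some $0<\eps\le\eps_0$
\begin{equation}\label{eq:cone}
|g_{kj}-(1-\eps)|\le\eps_0\,\eps\qquad\text{for all }j\ne k.
\end{equation}
Then
\[
\Cs=\log(1+P_1+\dots+P_K).
\]
\end{theorem}

For every choice of direct gains, \eqref{eq:cone} contains an open subset of
$\RR^{K(K-1)}$. It also contains the fully symmetric channels with
$1-\eps_0\le g<1$.

The proof measures the distance of a code from an orthogonal scheme by a
leakage power $\eta$. With equal cross gains, leakage can raise the sum-rate by
at most a constant times $\eps^2\eta$. We show that a code which beats time
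division must also lose a constant times $\eps\eta$.

\subsection{Notation and Four Lemmas}
Since the gains are real, one complex channel use is a pair of real uses. We
absorb $h_{jj}$ into $X_j$ and rescale the noise. From now on
$X_1,\dots,X_K$ are independent, centered, finitely supported vectors in
$\RR^n$, with covariances $Q_j$ satisfying $\sum_j\tr Q_j\le np$, and
\[
Y_k=X_k+\sum_{j\ne k}g_{kj}X_j+Z,\qquad Z\sim\mathcal N(0,\Id).
\]
Centering changes no mutual information and does not increase power. We use
$|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The
symbols $C,C_1,C_2,\dots$ denote positive constants that depend only on $K$ and
$p$; the value of $C$ may change from line to line. Put
\[
T=\sum_jX_j,\quad\Gamma(s)=\frac n2\log(1+sp),\quad\alpha(s)=\frac p{1+sp}.
\]
By \eqref{eq:inc} and Jensen's inequality,
$F[\sqrt sT]\le G[\sqrt sT]\le\Gamma(s)$.

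Let $E_j(s)$ be the error covariance of the conditional mean of $X_j$ given
$\sqrt sX_j+Z$. Let $L_j(s)=Q_j(\Id+sQ_j)^{-1}$ be that of the best linear
estimator, and put
\[
\sigma_j(s)=\tr(L_j(s)-E_j(s)),\qquad\sigma(s)=\sum_j\sigma_j(s).
\]
The matrix $E_j(s)$ is nonincreasing in $s$, and
$0\preceq E_j\preceq L_j\preceq Q_j$ and $L_j\prec\Id/s$. By \eqref{eq:der} and
Jensen's inequality,
\[
\sigma_j'\ge\tr E_j^2-\tr L_j^2=-\tr[(L_j-E_j)(L_j+E_j)]\ge-\frac2s\sigma_j.
\]
Hence $s^2\sigma_j(s)$ is nondecreasing, and
\begin{equation}\label{eq:mono}
\sigma_j(s)\le4\sigma_j(s')\qquad\text{for }1/2\le s\le s'\le1.
\end{equation}
Define the \emph{leakage}
\begin{equation}\label{eq:eta}
\eta=\min\sum_j\tr[(\Id-\Pi_j)Q_j],
\end{equation}
where the minimum is over $n\times n$ matrices $\Pi_j\succeq0$ with
$\sum_j\Pi_j=\Id$. It vanishes if the users occupy orthogonal subspaces.

The first lemma bounds what can be gained from leakage.

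\begin{lemma}\label{lem:gain}
For $3/4\le g\le b\le1$,
\begin{align*}
&\sum_kF[gT+(b-g)X_k]-(K-1)F[gT]\\
&\qquad\le\Gamma(b^2)+4(b-g)^2\eta.
\end{align*}
\end{lemma}

The second shows that users whose error covariances overlap must disturb each
other.

\begin{lemma}\label{lem:int}
For $j\ne k$, $3/4\le g<1$ and $0<c\le1/2$,
\begin{align*}
&F[gX_j]+F[gX_k]-F[g(X_j+X_k)]\\
&\qquad\ge\int_{g^2}^1\Big(\frac{c^2}4\tr[E_j(s)E_k(s)^2]-8c^4\sigma_k(s)\Big)ds.
\end{align*}
\end{lemma}

The third says that error covariances which are nearly orthogonal, and as large
as under time division, leave no power for leakage. Put
\begin{align*}
m(s)&=n\alpha(s)-\sum_j\tr E_j(s),\\
y(s)&=\sum_{j\ne k}\tr[E_j(s)E_k(s)^2].
\end{align*}
Here $m(s)$ may be negative, and the second sum is over ordered pairs.

\begin{lemma}\label{lem:alg}
There are $C_1,C_2$ such that, for $1/2\le s\le1$,
\[
\eta+\sigma(s)\le C_1m(s)+C_2y(s).
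\]
\end{lemma}

The last one handles unequal cross gains.

\begin{lemma}\label{lem:rob}
Let $g\ge3/4$, $\theta>0$ and $g+3\theta\le1$. Suppose
$g+\theta\le g_{kj}\le g+3\theta$ for all $j\ne k$. Put $b=1-\theta$ and
$\bar\sigma=\sum_j\sup\{\sigma_j(s):g^2\le s\le(g+3\theta)^2\}$. Then
\begin{align*}
\sum_kI(X_k;Y_k)\le{}&\sum_kI(X_k;gT+(b-g)X_k+Z)\\
&+\Gamma(1)-\Gamma(b^2)+C\theta(\eta+\bar\sigma).
\end{align*}
\end{lemma}

\subsection{Proof of Theorem~\ref{th:main}}
Achievability is \eqref{eq:td}. By Fano's inequality it suffices to prove that
$\Phi:=\sum_kI(X_k;Y_k)\le\Gamma(1)$ for every $n$. Suppose instead that
$\Phi>\Gamma(1)$. Take $\eps_0\le1/8$ and set
\[
\theta=\eps_0\eps,\qquad g=1-\eps-2\theta,\qquad b=1-\theta.
\]
The hypotheses of Lemma~\ref{lem:rob} hold, and $b-g\le2\eps$. Define
\[
\Delta=\sum_kF[g(T-X_k)]-(K-1)F[gT].
\]
The $k$-th mutual information on the right of Lemma~\ref{lem:rob} equals
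$F[gT+(b-g)X_k]-F[g(T-X_k)]$. So Lemmas~\ref{lem:gain} and~\ref{lem:rob} give
\begin{equation}\label{eq:up}
\Phi\le\Gamma(1)-\Delta+C_3\eps_0\eps(\eta+\bar\sigma).
\end{equation}
It remains to bound $\Delta$ from below.

Let $W=gT+Z$. By the chain rule,
\begin{align*}
\Delta&=F[gT]-\sum_lI(X_l;W)\\
&=\sum_l\big[I(X_l;W|X_1,\dots,X_{l-1})-I(X_l;W)\big].
\end{align*}
Each summand is nonnegative because the inputs are independent. The order of
the users is arbitrary. Putting $k$ last gives
\begin{equation}\label{eq:last}
\Delta\ge F[gX_k]-I(X_k;W)\ge0.
\end{equation}
We use \eqref{eq:last} in two ways.

First, sum it over $k$ and use $\sum_kI(X_k;W)\le F[gT]\le\Gamma(g^2)$. This
gives $\sum_kF[gX_k]\le\Gamma(g^2)+K\Delta$. On the other hand
$\sum_kF[X_k]\ge\Phi>\Gamma(1)$. By \eqref{eq:der},
\begin{align}
\frac12\int_{g^2}^1m(s)\,ds&=\Gamma(1)-\Gamma(g^2)-\sum_k(F[X_k]-F[gX_k])\nonumber\\
&\le K\Delta.\label{eq:m}
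\end{align}

Second, conditioning on all inputs other than $X_j,X_k$ shows that
$I(X_k;W)\le F[g(X_j+X_k)]-F[gX_j]$. So the left side of Lemma~\ref{lem:int} is
at most $\Delta$. Summing over pairs,
\begin{equation}\label{eq:y}
\int_{g^2}^1y(s)\,ds\le\frac{4K^2}{c^2}\Delta+32Kc^2\int_{g^2}^1\sigma(s)\,ds.
\end{equation}

Fix $c\le1/2$, depending only on $K$ and $p$, such that $32KC_2c^2\le1/2$.
Integrate Lemma~\ref{lem:alg}, insert \eqref{eq:m} and \eqref{eq:y}, and move
the term in $\sigma$ to the left. We obtain
\[
\int_{g^2}^1(\eta+\sigma(s))\,ds\le C\Delta.
\]
Now $1-g^2\ge\eps$. Also $(g+3\theta)^2\le1-\eps/2$, so \eqref{eq:mono} gives
$\bar\sigma\le4\sigma(s)$ for $1-\eps/2\le s\le1$. Therefore
\[
\eps(\eta+\bar\sigma)\le C_4\Delta.
\]
By \eqref{eq:up}, $\Phi\le\Gamma(1)-(1-C_3C_4\eps_0)\Delta$. The constants do not
depend on $\eps_0$ or $n$. The choice $\eps_0=\min\{1/8,1/(C_3C_4)\}$
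contradicts $\Phi>\Gamma(1)$.\hfill$\blacksquare$

\subsection{Comparison with Known Bounds}
Let $K=3$ and consider the channels of Th.~\ref{th:main}.
\begin{enumerate}
\item For any order of the users, both \eqref{eq:tun} and \cite[Th.~2]{nam} are
at least the Gaussian value of
$I(X_1;Y_1)+I(X_2;Y_2|X_1)+I(X_3;Y_3|X_1,X_2)$, which is
\begin{align*}
&\log\Big(1+\frac{P_1}{1+g_{12}^2P_2+g_{13}^2P_3}\Big)\\
&+\log\Big(1+\frac{P_2}{1+g_{23}^2P_3}\Big)+\log(1+P_3).
\end{align*}
This equals $\log(1+p)$ at unit gains and is strictly larger under
\eqref{eq:cone}.
\item In \cite[Th.~2]{tun}, the term whose side information omits $X_j$ is at
least $\log(1+|h_{kj}|^2)$ for some $k$. As $\eps\to0$, the sum of these lower
bounds tends to $\sum_j\log(1+P_j)>\log(1+p)$.
\item No nonnegative combination of one-user and two-user sum-rate bounds is
tight, even if the exact two-user sum-capacities are used. Indeed, a proper
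subset of the users with total $p'$ can achieve
$\log(1+p')>(p'/p)\log(1+p)$.
\item The dependence of $\eps_0$ on $p$ cannot be removed, because a fixed
irrational $g$ has $3/2$ degrees of freedom~\cite{mgk}.
\end{enumerate}

\subsection{Numerical Example}
Th.~\ref{th:gen} also helps outside the range of Th.~\ref{th:main}. Consider the
fully symmetric 3-IFC. Keeping only the first entry of the maximum in
\eqref{eq:tun} and applying \cite[Lemma~5]{tun}, we see that \eqref{eq:tun} is at
least
\begin{equation}\label{eq:old}
\log(1+P+2a)+\log\frac{1+z_+}{1+2a},
\end{equation}
where $z_+$ is the larger root of $z^2-(P+3a+2ad)z+2a(a+P-d)$. At
$z=(1+2a)(1+d)-1$ this quadratic equals $-d(1+2a)|1+g|^2P/2$. So the second term
of \eqref{eq:old} exceeds $\log(1+d)$ unless $g=\pm1$. For $|g|\ge1$ the last
two terms of \eqref{eq:sym} vanish. Hence \emph{\eqref{eq:sym} is strictly
smaller than \eqref{eq:tun} for all $P>0$ and all complex $g\ne\pm1$ with
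$|g|\ge1$}. At $P=20$~dB the values in bits are:
\begin{center}
\begin{tabular}{l|ccc}
$g$&0.95&1.05&1.10\\\hline
bound \eqref{eq:tun}, at least&8.67&8.80&9.37\\
bound \eqref{eq:sym}, at most&8.53&8.50&9.01
\end{tabular}
\end{center}
Time division achieves $8.23$ bits.

\section{Conclusions}\label{sec:conc}
Averaging over destinations tightens the Kramer-type bound for the Gaussian
3-IFC. Combined with a stability estimate for orthogonal signaling, it gives the
exact sum-capacity on an open set of real cross gains for every $K\ge3$. The
constant $\eps_0$ can be computed from the proof, but it is small and we have
not optimized it. We do not determine the full region in which time division is
optimal, and Th.~\ref{th:main} does not cover complex cross gains.

\appendix

Except in the proof of Lemma~\ref{lem:alg}, the matrices $\Pi_j$ attain the
minimum in \eqref{eq:eta}.

\subsection*{A. Proof of Lemma~\ref{lem:gain}}
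Put $u=b-g\le1/4$ and
\[
\xi_k=X_k-\Pi_kT,\quad V_k=gT+uX_k,\quad U_k=gT+u\xi_k.
\]
Then $\sum_k\xi_k=0$. Since $\xi_k=(\Id-\Pi_k)X_k-\Pi_k\sum_{j\ne k}X_j$ and
$0\preceq\Pi_k\preceq\Id$, independence gives $\sum_k\E|\xi_k|^2\le2\eta$. We
prove four inequalities.

\emph{First inequality.} As quadratic forms in the inputs,
\[
|V_k|^2-|U_k|^2\ge2u\ip{gT+u\xi_k}{\Pi_kT}\ge-\frac{u^3}{2g}|\xi_k|^2.
\]
So the form $|V_k|^2+\frac{u^3}{2g}|\xi_k|^2$ dominates both $|V_k|^2$ and
$|U_k|^2$. Passing through its matrix and using \eqref{eq:inc},
\begin{equation}\label{eq:a1}
\sum_k(F[V_k]-F[U_k])\le\sum_k(G[V_k]-G[U_k])+\frac{u^3\eta}{2g}.
\end{equation}

\emph{Second inequality.} The average of the forms $|U_k|^2$ is
$|gT|^2+\frac{u^2}K\sum_k|\xi_k|^2$. By concavity of $F$ and \eqref{eq:inc},
\begin{equation}\label{eq:a2}
\sum_kF[U_k]\le KF[gT]+u^2\eta.
\end{equation}

\emph{Third inequality.} For a matrix $B$ let $\Lambda=(\Id+BB^T)^{-1}$. The
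second derivative of $\frac12\log\det(\Id+BB^T)$ in direction $D$ is
\[
\|\Lambda^{1/2}D\|^2-\tfrac12\|\Lambda^{1/2}(DB^T+BD^T)\Lambda^{1/2}\|^2.
\]
This is at least $-\|\Lambda^{1/2}D\|^2\ge-\|D\|^2$, because $B^T\Lambda^{1/2}$
is a contraction. Thus $t\mapsto G[gT+t\xi_k]$ has second derivative at least
$-\E|\xi_k|^2$. The first derivatives at $t=0$ sum to zero over $k$. Hence
\begin{equation}\label{eq:a3}
\sum_kG[U_k]\ge KG[gT]-u^2\eta.
\end{equation}

\emph{Fourth inequality.} For $A,B\succeq0$ we have
$\log\det(\Id+A+B)=\log\det(\Id+A)+\log\det(\Id+B')$, where
$B'=B^{1/2}(\Id+A)^{-1}B^{1/2}$. Since $0\preceq B-B'\preceq B^{1/2}AB^{1/2}$,
\[
\log\frac{\det(\Id+A)\det(\Id+B)}{\det(\Id+A+B)}\le\tr(AB).
\]
Now let $\Lambda=(\Id+g^2\sum_jQ_j)^{-1}$, and apply this repeatedly to the
matrices $(b^2-g^2)\Lambda^{1/2}Q_k\Lambda^{1/2}$. The result is
\begin{align*}
\sum_k(G[V_k]-G[gT])\le{}&G[bT]-G[gT]\\
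&+\frac{(b^2-g^2)^2}4\sum_{j\ne k}\|Q_j^{1/2}\Lambda Q_k^{1/2}\|^2.
\end{align*}
To bound the last sum, let $N$ be the block matrix with $(i,j)$ block
$g\Pi_i^{1/2}Q_j^{1/2}$, and let $N_0$ be its block-diagonal part. Then
$\|N-N_0\|^2=g^2\eta$. Put $\Theta=(\Id+N^TN)^{-1}$ and
$\Theta_0=(\Id+N_0^TN_0)^{-1}$. We have
\[
\Theta_0-\Theta=\Theta[N^T(N-N_0)+(N-N_0)^TN_0]\Theta_0,
\]
and $\Theta N^T$ and $N_0\Theta_0$ have operator norm at most $1/2$. So
$\|\Theta-\Theta_0\|^2\le g^2\eta$. The matrix $\Theta_0$ is block diagonal. The
blocks of $N^TN$ are $g^2Q_j^{1/2}Q_k^{1/2}$, so by the matrix inversion lemma
the off-diagonal blocks of $\Theta$ are $-g^2Q_j^{1/2}\Lambda Q_k^{1/2}$. The
last sum is therefore at most $\eta/g^2$, and
\begin{equation}\label{eq:a4}
\sum_kG[V_k]\le G[bT]+(K-1)G[gT]+\frac{u^2\eta}{g^2}.
\end{equation}

Combine \eqref{eq:a1}--\eqref{eq:a4} with $F[gT]\le G[gT]$ and
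$G[bT]\le\Gamma(b^2)$. The coefficient of $u^2\eta$ is
$2+g^{-2}+u/(2g)\le4$.\hfill$\blacksquare$

\subsection*{B. Correlation of Estimation Errors}
The following estimate is used for Lemmas~\ref{lem:int} and~\ref{lem:rob}. Let
$j\ne k$. Let $Z,Z'$ be jointly Gaussian standard vectors, independent of the
inputs, with $\E[ZZ'^T]=\rho\Id$ and $0\le\rho\le1$. Put
\begin{align*}
e&=\E[X_j|\sqrt sX_j+Z]-X_j,\\
e'&=\E[X_k|\sqrt{s'}X_k+Z']-X_k.
\end{align*}
We claim that, for every symmetric matrix $B$,
\begin{equation}\label{eq:herm}
\big|\E\ip{Be}{e'}-\rho\sqrt{ss'}\tr[BE_j(s)E_k(s')]\big|
\le\rho^2\sqrt{w\,\sigma_k(s')}
\end{equation}
with $w=\tr[BE_j(s)B]$. If $B=\Id$, we may also take $w=\sigma_j(s)$.

Given $(Z,Z')$, the errors are independent. So
$\E\ip{Be}{e'}=\E\ip{B\E[e|Z]}{\E[e'|Z']}$. The error $e$ is centered and
uncorrelated with $\sqrt sX_j+Z$, which gives
$\E[eZ^T]=-\sqrt s\,\E[eX_j^T]=\sqrt sE_j(s)$. Hence
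\[
\E[e|Z]=\sqrt sE_j(s)Z+\zeta(Z),
\]
where $\zeta$ contains only Hermite polynomials of degree at least two. Define
$\zeta'$ likewise for $e'$. The linear parts contribute the main term in
\eqref{eq:herm}. By Mehler's formula, components of different degrees are
uncorrelated, and those of degree $l$ pick up a factor $\rho^l$. So the remainder
has modulus at most $\rho^2(\E|B\zeta|^2\,\E|\zeta'|^2)^{1/2}$.

Since $\zeta$ is a coordinatewise orthogonal projection of $e$, we have
$\E|B\zeta|^2\le\E|Be|^2=\tr[BE_j(s)B]$. The same projection annihilates the
error of the best linear estimator, which differs from $e$ by $\sigma_j(s)$ in
mean square. Thus $\E|\zeta|^2\le\sigma_j(s)$, and similarly
$\E|\zeta'|^2\le\sigma_k(s')$. This proves the claim.

\subsection*{C. Proof of Lemma~\ref{lem:int}}
For $g^2\le s\le1$ and $0\le t\le g^2$, let $Y$ be the Gaussian observation of
$(X_j,X_k)$ whose matrix is
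\[
M=\begin{pmatrix}g^2\Id&t\Id\\t\Id&s\Id\end{pmatrix}.
\]
Put
\[
J(s,t)=F[gX_j]+F[\sqrt sX_k]-F(M).
\]
Then $J(s,t)=I(X_j;X_k|Y)\ge0$. The function $J(g^2,\cdot)$ is convex and
vanishes at zero. Hence $J(g^2,c)\le J(g^2,g^2)$, and the latter is the left
side of the lemma.

Fix $t=c$ and put $\beta=\E[X_k|Y,X_j]-\E[X_k|Y]$. By \eqref{eq:der},
$\partial_sJ=-\frac12\E|\beta|^2$. Since $J(1,c)\ge0$,
\begin{equation}\label{eq:J}
J(g^2,g^2)\ge\frac12\int_{g^2}^1\E|\beta|^2\,ds.
\end{equation}

The sufficient statistic $M^{1/2}Y$ has the form
\[
(g^2X_j+cX_k+gZ,\;\;cX_j+sX_k+\sqrt sZ'),
\]
where $Z,Z'$ have correlation $\rho=c/(g\sqrt s)\le2c$. Given $X_k$, the first
component is sufficient for $X_j$. Given $X_j$, the second is sufficient for
$X_k$. So $e=\E[X_j|Y,X_k]-X_j$ and $e'=\E[X_k|Y,X_j]-X_k$ are as in
Appendix~B, with parameters $g^2$ and $s$.

Take $B=E_k(s)$ and $w=\E|Be|^2=\tr[E_j(g^2)E_k(s)^2]$. The vector
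$e'-\beta=\E[X_k|Y]-X_k$ is a function of $(Y,X_k)$, so it is uncorrelated with
$e$. By Cauchy--Schwarz and \eqref{eq:herm},
\[
\sqrt{w\,\E|\beta|^2}\ge\E\ip{Be}{e'}\ge cw-4c^2\sqrt{w\sigma_k(s)}.
\]
It follows that $\E|\beta|^2\ge c^2w/2-16c^4\sigma_k(s)$; this is trivial if
$w=0$. Insert this in \eqref{eq:J} and use $E_j(g^2)\succeq E_j(s)$.
\hfill$\blacksquare$

\subsection*{D. Proof of Lemma~\ref{lem:alg}}
We omit the argument $s$. Put $\kappa=1+sp$ and
\[
S=\sum_jE_j,\quad v=\|S-\alpha\Id\|^2,\quad x=\sum_{j\ne k}\tr(E_jE_k).
\]
Both $\alpha$ and $\kappa$ are bounded above and below by positive constants
depending only on $p$. The function $\omega(t)=t/(1-st)$ is operator monotone on
$[0,1/s)$, and $Q_j=\omega(L_j)$. The tangent to $1/(1-st)$ at $t=\alpha$ shows
that on this interval
\begin{align*}
\omega(t)\ge q(t)&:=t[\kappa+s\kappa^2(t-\alpha)]\\
&=p+\kappa^2(t-\alpha)+s\kappa^2(t-\alpha)^2.
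\end{align*}
Also $q(t)\le2\kappa t$ there. Thus $Q_j\succeq\omega(E_j)\succeq q(E_j)$. Let
$\nu=\sum_j\tr(Q_j-q(E_j))$. Since $\omega(t)-t$ is increasing and
$E_j\preceq L_j$,
\begin{equation}\label{eq:sn}
\sigma\le\sum_j\tr(Q_j-\omega(E_j))\le\nu.
\end{equation}
We have $\sum_j\tr q(E_j)=\tr q(S)-s\kappa^2x$. The power constraint therefore
gives
\begin{equation}\label{eq:nu}
\nu/\kappa^2+sv\le m+sx.
\end{equation}

Next let $O=\sum_{j\ne k}E_jE_k$. As $E_j\preceq2\Id$, we have
$\|E_jE_k\|^2\le2y$ for $j\ne k$, so $\|O\|\le K^2\sqrt{2y}$. Each term
$\tr(E_iE_jE_k)$ of $\tr(SO)$ is at most $y$. This is immediate if
$i\in\{j,k\}$, and otherwise the term is at most
$\|E_iE_j^{1/2}\|\,\|E_j^{1/2}E_k\|\le y$. Hence
\[
\alpha x=\tr(SO)-\tr[(S-\alpha\Id)O]\le K^3y+K^2\sqrt{2yv},
\]
and so $x\le v/4+Cy$. With \eqref{eq:nu} this yields
$\nu/\kappa^2+sv/2+sx\le m+C_5y$. In particular,
\begin{equation}\label{eq:nvx}
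\nu+v+x\le C(m+C_5y).
\end{equation}

It remains to bound $\eta$. We use the square-root measurement of quantum
detection theory~\cite{hw}. Put $\Pi_k=S^{-1/2}E_kS^{-1/2}$ on the range of $S$,
and add the projection onto $\ker S$ to $\Pi_1$. All $E_j$ vanish on $\ker S$.
Then
\begin{equation}\label{eq:pgm}
\eta\le\nu+\sum_j\tr[(\Id-\Pi_j)q(E_j)]\le\nu+2\kappa\sum_{j\ne k}\tr(\Pi_kE_j).
\end{equation}
On the range of $S$ write $S^{-1/2}=\alpha^{-1/2}\Id+D$. Then
\begin{align*}
\sum_{j\ne k}\tr(\Pi_kE_j)&=\sum_{j\ne k}\|E_k^{1/2}S^{-1/2}E_j^{1/2}\|^2\\
&\le\frac{2x}\alpha+2\tr(SDSD)\le\frac{2(x+v)}\alpha,
\end{align*}
because $t^2(t^{-1/2}-\alpha^{-1/2})^2\le(t-\alpha)^2/\alpha$ for $t>0$. Together
with \eqref{eq:sn}, \eqref{eq:nvx} and \eqref{eq:pgm}, this proves the lemma.
\hfill$\blacksquare$

\subsection*{E. Proof of Lemma~\ref{lem:rob}}
We begin with three consequences of \eqref{eq:eta}.

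(i) Let $v_j$ be random vectors, possibly dependent, with
$\E[v_jv_j^T]\preceq Q_j$. Let $w_j\in[\theta,4\theta]$. Then
\begin{equation}\label{eq:w}
\E\Big\langle\sum_jv_j,\sum_jw_jv_j\Big\rangle\ge-3K\theta\eta.
\end{equation}
Indeed, put $A=\sum_iw_i\Pi_i\succeq\theta\Id$, $v=\sum_jv_j$ and
$\ell=\sum_j(w_j\Id-A)v_j$. The inner product equals
$\ip v{Av}+\ip v\ell\ge-|\ell|^2/(4\theta)$. For real $c_i$ and
$B=\sum_ic_i\Pi_i$, expanding $\sum_i(c_i\Id-B)\Pi_i(c_i\Id-B)\succeq0$ gives
$B^2\preceq\sum_ic_i^2\Pi_i$. So $(w_j\Id-A)^2\preceq9\theta^2(\Id-\Pi_j)$, and
$\E|\ell|^2\le9K\theta^2\eta$.

(ii) For $i\ne j$ and $s,s'\ge1/2$,
\begin{equation}\label{eq:EE}
\tr[E_i(s)E_j(s')]\le4\eta.
\end{equation}
To see this, insert $\Pi_j+(\Id-\Pi_j)$ between the factors of
$E_i^{1/2}E_j^{1/2}$. The two parts have squared norms at most
$2\tr[(\Id-\Pi_i)Q_i]$ and $2\tr[(\Id-\Pi_j)Q_j]$.

(iii) With $Q=\sum_jQ_j$ we have $L_k(s)\preceq Q(\Id+sQ)^{-1}$. Hence
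\begin{equation}\label{eq:LL}
\sum_k\tr L_k(s)\le\sum_k\tr[\Pi_kL_k(s)]+\eta\le n\alpha(s)+\eta.
\end{equation}

Now fix $k$. Put $d_k=\theta$, and $d_j=g_{kj}-g$ for $j\ne k$. For $0\le t\le1$
let $\gamma_k=b+td_k$ and $\gamma_j=g+td_j$, $j\ne k$. All $\gamma_j$ lie in
$[3/4,1]$, so $w_j=d_j/\gamma_j\in[\theta,4\theta]$. Set
\[
V=\sum_j\gamma_jX_j,\qquad V'=V-\gamma_kX_k.
\]
Then $I(X_k;V+Z)=F[V]-F[V']$. We bound the derivative in $t$ of each term.

Let $\phi_j$ be the conditional mean of $X_j$ given $V+Z$ minus the best linear
estimate. Its covariance is at most $Q_j$. By \eqref{eq:der} and \eqref{eq:w},
\begin{align}
\frac d{dt}F[V]&=\frac d{dt}G[V]
-\E\Big\langle\sum_j\gamma_j\phi_j,\sum_jd_j\phi_j\Big\rangle\nonumber\\
&\le\sum_jd_j\gamma_j\tr[Q_j(\Id+\Cov V)^{-1}]+3K\theta\eta\nonumber\\
&\le\sum_jd_j\gamma_j\tr L_j(\gamma_j^2)+3K\theta\eta.\label{eq:dV}
\end{align}

For $V'$, all indices below differ from $k$. Put
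\begin{align*}
a_j&=\E[X_j|V'+Z]-X_j,\\
e_j&=\E[X_j|\gamma_jX_j+Z]-X_j,\qquad\beta_j=a_j-e_j.
\end{align*}
The vector $e_j$ is the error of the conditional mean of $X_j$ given $V'+Z$ and
all other inputs. It is therefore uncorrelated with $\beta_j$, and with $a_i$
for $i\ne j$. Thus $\E[\beta_j\beta_j^T]\preceq Q_j$, and
\begin{align*}
\E|a_j|^2&=\E|\beta_j|^2+\tr E_j(\gamma_j^2),\\
\E\ip{a_i}{a_j}&=\E\ip{\beta_i}{\beta_j}-\E\ip{e_i}{e_j},\qquad i\ne j.
\end{align*}
By \eqref{eq:herm} with $\rho=1$ and $B=\Id$, and by \eqref{eq:EE}, we have
$\E\ip{e_i}{e_j}\le4\eta+\bar\sigma$. Apply \eqref{eq:w} with
$v_j=\gamma_j\beta_j$ and $v_k=0$ to get
\begin{align}
\frac d{dt}F[V']&=\sum_{i,j}\gamma_id_j\E\ip{a_i}{a_j}\nonumber\\
&\ge\sum_{j\ne k}d_j\gamma_j\tr E_j(\gamma_j^2)-C\theta(\eta+\bar\sigma).
\label{eq:dV'}
\end{align}

Subtracting \eqref{eq:dV'} from \eqref{eq:dV},
\[
\frac d{dt}I(X_k;V+Z)\le\theta\gamma\tr L_k(\gamma^2)+C\theta(\eta+\bar\sigma),
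\]
where $\gamma=b+t\theta$ does not depend on $k$. Sum over $k$, use
\eqref{eq:LL}, and integrate over $t$. The lemma follows because
$\int_b^1n\gamma\,\alpha(\gamma^2)\,d\gamma=\Gamma(1)-\Gamma(b^2)$.
\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{kramer} G.~Kramer, ``Outer bounds on the capacity of Gaussian interference channels,'' \emph{IEEE Trans. Inf. Theory}, 2004.
\bibitem{etw} R.~Etkin, D.~Tse, and H.~Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{skc} X.~Shang, G.~Kramer, and B.~Chen, ``A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels,'' arXiv:0712.1987.
\bibitem{av} V.~S. Annapureddy and V.~V. Veeravalli, ``Gaussian interference networks: Sum capacity in the low interference regime and new outer bounds on the capacity region,'' arXiv:0802.3495.
\bibitem{mk} A.~S. Motahari and A.~K. Khandani, ``Capacity bounds for the Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, 2009.
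\bibitem{noisy26} ``An exact universal noisy-interference region in reduced parameters for the two-user Gaussian interference channel,'' arXiv:2612.33640.
\bibitem{hk26} ``A counterexample to the conjectured optimality of Gaussian Han--Kobayashi coding,'' arXiv:2612.24778.
\bibitem{tun} D.~Tuninetti, ``A new sum-rate outer bound for interference channels with three source-destination pairs,'' arXiv:1102.0690.
\bibitem{tunK} D.~Tuninetti, ``K-user interference channels: General outer bound and sum-capacity for certain Gaussian channels,'' arXiv:1102.3235.
\bibitem{nam} J.~Nam, ``Capacity bounds for the $K$-user Gaussian interference channel,'' arXiv:1506.03319.
\bibitem{qu} X.~Qu, L.~Fan, J.~Chen, J.~Wang, and Z.~Dong, ``Local stability of treating interference as noise: An explicit sum-capacity guarantee,'' arXiv:2611.35489.
\bibitem{sri} S.~Sridharan, A.~Jafarian, S.~Vishwanath, and S.~A. Jafar, ``Capacity of symmetric K-user Gaussian very strong interference channels,'' in \emph{Proc. IEEE GLOBECOM}, 2008.
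\bibitem{cs} A.~Chaaban and A.~Sezgin, ``The capacity region of the 3-user Gaussian interference channel with mixed strong-very strong interference,'' arXiv:1010.4911.
\bibitem{jv} J.~Jose and S.~Vishwanath, ``Sum capacity of K user Gaussian degraded interference channels,'' arXiv:1004.2104.
\bibitem{fk} R.~K. Farsani and A.~K. Khandani, ``Novel techniques to derive capacity results for multi-user interference channels,'' arXiv:1702.05846.
\bibitem{cmb} R.~Chaluvadi, B.~Madhuri, and S.~Bhashyam, ``Channel conditions for the optimality of interference decoding schemes for K-user Gaussian interference channels,'' arXiv:1901.05153.
\bibitem{mgk} A.~S. Motahari, S.~Oveis Gharan, and A.~K. Khandani, ``Real interference alignment with real numbers,'' arXiv:0908.1208.
\bibitem{eo} R.~Etkin and E.~Ordentlich, ``On the degrees-of-freedom of the K-user Gaussian interference channel,'' arXiv:0901.1695.
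\bibitem{oen} O.~Ordentlich, U.~Erez, and B.~Nazer, ``The approximate sum capacity of the symmetric Gaussian K-user interference channel,'' arXiv:1206.0197.
\bibitem{pp} M.~Payar\'o and D.~P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem{lam} M.~Lamarca, ``Linear precoding for mutual information maximization in MIMO systems,'' in \emph{Proc. ISWCS}, 2009.
\bibitem{rpd} G.~Reeves, H.~D. Pfister, and A.~Dytso, ``Mutual information as a function of matrix SNR for linear Gaussian channels,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{blps} R.~Bustin, R.~Liu, H.~V. Poor, and S.~Shamai, ``An MMSE approach to the secrecy capacity of the MIMO Gaussian wiretap channel,'' \emph{EURASIP J. Wireless Commun. Netw.}, 2009.
\bibitem{hw} P.~Hausladen and W.~K. Wootters, ``A `pretty good' measurement for distinguishing quantum states,'' \emph{J. Modern Optics}, 1994.
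\end{thebibliography}
\end{document}
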